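# The Parking Permit Problem with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

For the parking permit problem with $K$ permit types, the best competitive ratio is $K$ deterministically and $\ln K+\ln\ln K\pm O(1)$ in expectation. We study the best ratio that can be guaranteed with probability $1-\delta$ on every fixed schedule. For $K\ge16$ and $0<\delta\le 1/2$, we prove that it is $\Theta(\min\{K,\ \log K+\log\log(1/\delta)\})$. If also $\delta\ge\exp(-2^{\sqrt K})$, we determine it within an additive constant:

$$\ln K+\ln\ln K+\log_2\Big(1+\frac{\ln(1/\delta)}{\ln\ln K}\Big)\pm O(1).$$

We also give one algorithm, independent of $\delta$, with expected ratio $\ln K+\ln\ln K+O(1)$ and a doubly exponential tail.

## 1 Introduction

We ask how reliably an online algorithm can buy items that expire. In Meyerson's parking permit problem [8], a commuter learns each morning whether she will drive, and must hold a valid permit if she does. There are $K$ types of permit, each with a price and a duration. Meyerson proved that the best competitive ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones. Coester and Turoczy [3] recently sharpened these bounds to exactly $K$ and to $\ln K+\ln\ln K\pm O(1)$.

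The randomized bounds concern expected cost, but the commuter lives through her schedule only once. If she wants a guarantee that fails with probability at most $\delta$, Markov's inequality multiplies the ratio by $1/\delta$. For the algorithms of [3, 8] this dependence is real. Given two permits of costs $1$ and $C$ and a single driving day, they buy the expensive one with probability $\Omega(1/C)$.

Tail guarantees have been studied for ski rental by Dinitz et al. [5], and for related problems and risk measures in [1, 2, 4]. The closest general result is due to Komm, Královič, Královič and Mömke [7]. For a broad class of problems, they turn an expected ratio $\rho$ into a ratio $(1+\varepsilon)\rho$ that holds with high probability as the optimum grows. Their guarantee allows an additive cost, which here would depend on the prices. We allow no additive cost, and we prescribe the same failure probability for every schedule.

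Let $R(K,\delta)$ be the best ratio that can be guaranteed with probability $1-\delta$, in the worst case over prices and durations. For $K\ge16$ and $0<\delta\le1/2$, put

$$\tau=\log_2\Big(1+\frac{\ln(1/\delta)}{\ln\ln K}\Big).$$

Our main result (Theorem 5.2) is that

$$\ln K+\ln\ln K+\tau-O(1+\tau^2/K)\ \le\ R(K,\delta)\ \le\ \ln K+\ln\ln K+\tau+O(1),$$

and that $R(K,\delta)=\Theta(\min\{K,\log K+\log\log(1/\delta)\})$. Thus the bound of Coester and Turoczy can be met, within an additive constant, with failure probability any fixed power of $1/\ln K$. Meyerson's $O(\log K)$ can be met with failure probability $e^{-K}$, and the optimal ratio there is $(1+1/\ln2+o(1))\ln K$. A ratio linear in $K$ is forced only when $\delta$ is doubly exponentially small. Along the way we show that the deterministic ratio is $\log_2\Gamma\pm O(1)$ when prices differ by a factor of at most $\Gamma$. Meyerson obtained $\Theta(\log\Gamma)$; for bounds in terms of the number of days, see Naor, Umboh and Williamson [9].

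The upper bound is a transformation that applies to any algorithm on any price list. It compares the price of a permit with the optimum cost so far. Expensive permits are bought deterministically. Permits of intermediate price are bought at random thresholds, as in randomized ski rental [6], and we charge them to the cheaper purchases they prevent. The remaining days go to independent copies of the given algorithm. Cutting the input into phases by optimum cost, and restarting a copy that overspends, are ideas from [7]. The lower bound builds on Meyerson's adversary, which waits for the algorithm's permit to expire. We stop this adversary early enough that its choices can be guessed in advance.

We use the expected-cost bounds of [3] as given and do not improve their additive constant. Two questions remain open here: the additive precision when $\tau$ is much larger than $\sqrt K$, and whether one algorithm can attain the coefficient $1$ on $\tau$ for all $\delta$ at once.

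## 2 Problem Definition and Reductions

A *price list* consists of permit types $k$ with costs $C_k>0$ and integer durations $D_k\ge1$. A permit of type $k$ bought on day $t$ covers days $t,\dots,t+D_k-1$. A *schedule* is a finite set of driving days among $1,2,\dots$, fixed in advance and revealed day by day. An online algorithm must cover every driving day, whatever its random choices. We write $ALG$ for its cost and $OPT$ for the offline optimum. Permits may start on any day; we do not pass to the interval model of [8], which loses a constant factor.

An algorithm is *$\rho$-competitive in expectation* if $E[ALG]\le\rho\,OPT$ on every schedule. We define $R(K,\delta)$ as the infimum of all $r$ such that every price list with at most $K$ types has an online algorithm satisfying

$$\Pr[ALG>r\,OPT]\le\delta\quad\text{on every schedule.}$$

Throughout, $\log$ has base two, $z^+=\max(z,0)$, and implied constants are absolute. We rely on the following result.

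**Theorem 2.1** (Coester and Turoczy [3, Theorems 1–3]). *Every price list with $K\ge2$ types has a deterministic $K$-competitive algorithm, and an algorithm that is $(\ln K+\ln\ln K+O(1))$-competitive in expectation. Conversely, let $S_1=1$ and $S_{K+1}=S_K+S_K/(e^{S_K}-1)$. Then $S_K=\ln K+\ln\ln K+o(1)$, and for every $\rho<S_K$ some price list with $K$ types has no algorithm that is $\rho$-competitive in expectation.*

Call an algorithm *lazy* if it buys only on uncovered driving days, and buys one permit on each.

**Lemma 2.2.** *Laziness: Every algorithm can be replaced by a lazy one that pays no more, for every schedule and every outcome of its random choices.*

*Proof.* Simulate the algorithm. On an uncovered driving day, choose a valid permit of the simulation and buy one of the same type. It expires no earlier than the original, so no simulated permit is copied twice. □

Next we measure time by the optimum cost. Let $Y(t)$ be the optimum for the driving days up to $t$, with $Y(t)=0$ for $t\le0$. On a driving day,

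$$Y(t)=\min_k\,\big(Y(t-D_k)+C_k\big).$$

Indeed, one permit of type $k$ can cover the last $D_k$ days, and a permit of type $k$ that covers $t$ covers no day up to $t-D_k$. Let $k(t)$ be the first minimizing type. The *window* of $t$ is the real interval

$$W(t)=\big(Y(t-D_{k(t)}),\ Y(t)\big].$$

It has length $C_{k(t)}$ and is known on day $t$. For $0<s\le OPT$, let $d(s)$ be the first day on which $Y$ is at least $s$. Then

$$s\in W(t)\quad\Longrightarrow\quad d(s)\le t<d(s)+D_{k(t)}.\tag{1}$$

To *buy with budget $c$* means to buy the longest permit of cost at most $c$.

**Lemma 2.3.** *Windows: Let $U$ be a set of driving days.*

*(a) If their windows share a point and have length at most $c$, then buying with budget $c$ on the first day of $U$ covers $U$.*

*(b) If their windows lie in an interval $I$, then the optimum for the schedule $U$ is at most $|I|$.*

*Proof.* For (a), let $s$ be the common point and $D$ the duration bought. By (1), all of $U$ lies in $[d(s),d(s)+D)$.

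For (b), take the last day $t$ of $U$, cover the days in $(t-D_{k(t)},t]$ at cost $|W(t)|$, and repeat on the rest. The windows of the chosen days are disjoint subintervals of $I$. □

## 3 A Deterministic Approach

We begin with the case in which no failure is allowed. Let $C_{\min}$ and $C_{\max}$ be the smallest and largest costs. Both constructions of this section will be reused in Section 4.

### 3.1 The Online Algorithm

A *cell* is an interval $(i\ell,(i+1)\ell]$, where $i\ge0$ is an integer and $\ell=2^j$ for some $j\in\mathbb Z$. The *home* of a driving day is the smallest cell containing its window. The window fits in neither half of its home, so it contains the midpoint.

The *home rule* buys with budget $|J|$ the first time it is given a day with home $J$. By Lemma 2.3(a), it covers every day given to it.

**Theorem 3.1.** *Applied to all driving days, the home rule is $(\log(C_{\max}/C_{\min})+5)$-competitive.*

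*Proof.* Every home has length at least $C_{\min}$ and midpoint at most $OPT$. So homes of length $\ell$ occur only if $\ell\le2\,OPT$, and their total length is at most $OPT+\ell/2$. Summing over the powers of two in $[C_{\min},C_{\max}]$ gives at most $(\log(C_{\max}/C_{\min})+3)\,OPT$.

Let $\ell_0$ be the least power of two above $C_{\max}$. The remaining homes have distinct midpoints, all positive multiples of $\ell_0/2$. There are at most $2\,OPT/\ell_0$ of them, and each pays at most $C_{\max}$. □

### 3.2 Deterministic Lower Bound

We describe the adversary in the generality needed later. Fix a real $\rho\ge1$, integers $h,q,T_0\ge1$, and a price list whose types we call *old*. A *burst* is a schedule on $T_0$ consecutive days such that every old permit bought on one of its driving days expires by its end. In this section a burst will be a single driving day.

Let $N=\lceil2^h(4\rho+2^h+1)\rceil$. We add at most $hq$ *new* types, whose costs are the distinct integers among

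$$\lceil2^{j/q}\rceil,\qquad j=2q,\dots,(h+1)q.$$

These costs range from $4$ to $2^{h+1}$. The cheapest new type lasts $NT_0$ days. If one new type lasts $D$ days, the next lasts $N(T_0+D)$ days.

The adversary presents bursts to a lazy algorithm, one after another, in *rounds*. A round is completed by the first burst in which the algorithm buys a new permit. That permit covers the rest of the burst. The adversary then stays idle for its duration, so every burst starts with no valid permit.

A round with $g$ bursts and a new permit of cost $c$ has *weight*

$$w(g,c)=(g-4\rho)^++\sqrt c,$$

where $c=0$ for an uncompleted round. After each burst, the adversary stops if the total weight, including the current round, is at least $2^h$. It also stops if the most expensive new type has been bought. There are at most $2^h$ rounds, each with at most $4\rho+2^h+1$ bursts, and hence at most $N$ bursts.

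A burst is *good* if old permits can cover it at cost at most $1/\rho$, and during it the algorithm either buys a new permit or pays at least $1$.

**Lemma 3.2.** *If all bursts are good, then $ALG>(\rho+(1-1/q)h-7)\,OPT$.*

*Proof.* Let the rounds be $(g_1,c_1),\dots,(g_n,c_n)$. Round $i$ can be covered at cost $x_i=\min(g_i/\rho,4)$, and $g_i=\rho x_i+(g_i-4\rho)^+$. Put $\psi(c)=c-1-\sqrt c$, which is positive for $c\ge4$. In a completed round the algorithm pays at least

$$g_i-1+c_i=\rho x_i+w(g_i,c_i)+\psi(c_i).$$

In an uncompleted round it pays at least $\rho x_i+w(g_i,0)$. If the most expensive type is bought, the last round costs at least $\rho x_n+2^h$. Under either stopping condition, therefore,

$$ALG\ge\rho\sum_{i\le n}x_i+2^h+\sum_{i<n}\psi(c_i).\tag{2}$$

We bound the optimum by splitting recursively at the largest purchase, as in a Cartesian tree [10]. For $p<n$, let $\hat c_p$ be the next new cost above $c_p$. Put $x[i,i]=x_i$. For $i<j$, choose $p\in\{i,\dots,j-1\}$ maximizing $c_p$, and put

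$$x[i,j]=\min\big(x[i,p]+x[p+1,j],\ \hat c_p\big).$$

By the choice of durations, one permit of cost $\hat c_p$ covers all bursts of rounds $i,\dots,j$. Hence $x=x[1,n]$ is positive and satisfies $OPT\le x\le\sum_i x_i$.

Let $\alpha=2^{-1/q}$, and for $z\ge0$ define

$$\phi(z)=(\alpha z-2\sqrt z)^+,\qquad f(z)=\sum_{j\ge0}2^j\phi(z/2^j).$$

Both functions are convex and nondecreasing, both vanish on $[0,4]$, and $f(z)=\phi(z)+2f(z/2)$. Since $\hat c_p\le2^{1/q}c_p+1$ and $c_p\ge4$,

$$\phi(\hat c_p)\le c_p+1-2\sqrt{c_p}\le\psi(c_p).$$

Monotonicity and convexity now give

$$f(x[i,j])\le\psi(c_p)+f(x[i,p])+f(x[p+1,j]).$$

As $f(x_i)=0$, induction yields $f(x)\le\sum_{i<n}\psi(c_i)$.

For $x\ge1$, keeping only the terms with $0\le j\le\log x$ shows that

$$f(x)\ge\alpha x\log x-\frac{2x}{1-2^{-1/2}}>\alpha x\log x-7x.$$

The inequality $f(x)>\alpha x\log x-7x$ is trivial for $0<x<1$. Substituting in (2) and writing $y=2^h/x$,

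$$ALG>x\,(\rho+\alpha h+y-\alpha\log y-7)\ge x\,(\rho+(1-1/q)h-7).$$

If the last factor is nonnegative, we finish with $x\ge OPT$. Otherwise the claim holds because $ALG>0$. □

**Theorem 3.3.** *For every $\Gamma\ge4$ there is a price list with $C_{\max}/C_{\min}\le\Gamma$ on which every deterministic algorithm has competitive ratio at least $\log\Gamma-9$.*

*Proof.* Take one old type, of cost $1$ and duration $1$. Let a burst be a single driving day, and let $\rho=1$. Every burst is good. Apply Lemma 3.2 with $h=q=\lfloor\log\Gamma\rfloor-1$. □

## 4 A High-Probability Approach

Section 3 shows that each doubling of the price range adds one to the deterministic ratio. We now show that a failure probability of $\rho^{-2^h}$ can be reached by paying for $h$ doublings on top of the expected ratio $\rho$, and that in general this payment is necessary.

### 4.1 The Online Algorithm

We are given a lazy algorithm $\mathcal A$ that is $\rho$-competitive in expectation, and an integer $h\ge0$. For now assume that $\rho\ge8$ is an integer. Put $m=\rho^2$ and $H=h+m$.

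The *rank* of the cell $(i\ell,(i+1)\ell]$ is $\lfloor\log i\rfloor$, or $-1$ if $i=0$. For $r\ge0$, the cells of rank $r$ cut each interval $(2^j,2^{j+1}]$ into $2^r$ equal parts. We consider only cells whose left endpoint is below $OPT$. Among these, for each $r\ge0$,

$$\text{cells of rank }r\text{ have length}\le2^{-r}OPT\text{ and total length}\le(1+2^{-r})\,OPT.\tag{3}$$

Cells of ranks $h,\dots,H-1$ are *middle cells*. Cells of rank $H$ are *leaves*.

**Middle cells.** Let $I=(a,a+\ell]$ be a middle cell. If no permit costs at most $4\ell$, then $I$ does nothing; this leaves finitely many middle cells. Otherwise let $D_I$ be the longest duration available for $4\ell$. Let $t_I$ be the first day with $Y(t_I)>a$, and put

$$b_I=\min\big(a+\ell,\ Y(t_I+D_I-1)\big).$$

Thus a point $s\in I$ satisfies $s\le b_I$ exactly when $Y$ reaches $s$ before day $t_I+D_I$.

Independently for each $I$, choose a threshold $s_I=a+\sigma_I\ell$, where $\sigma_I$ has density $2\sigma$ on $(0,1]$. We define *buying* cells in order of increasing rank. The *shadow* of a buying cell $J$ is $[s_J,b_J]$. The cell $I$ buys if

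- $s_I\le b_I$, and
- $(a,s_I]$ meets no shadow of a buying cell $J\supsetneq I$.

A buying cell purchases two consecutive permits, each with budget $4\ell$. They cover the $2D_I$ days starting at $d(s_I)$. This decision can be made on day $d(s_I)$, treating smaller ranks first, because $d(s)$ is then known for all $s\le s_I$.

**The procedure Serve.** For a cell $B$, the procedure $\mathrm{Serve}(B)$ receives days whose windows lie in $B$. It has three stages. The day on which a stage is abandoned is handled by the next stage.

1. Run a fresh copy of $\mathcal A$ on the received days. Abandon it just before a purchase that would take its cost above $m|B|$.
2. Do the same with a second fresh copy on the remaining days.
3. *Split* $B$ into its $2^m$ subcells of length $2^{-m}|B|$. Pass a day whose window lies in one such subcell $B'$ to $\mathrm{Serve}(B')$. Apply the home rule to the other days.

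The homes in stage 3 lie in $B$ and have one of $m$ lengths, so they cost at most $m|B|$. Apart from its recursive calls, the procedure therefore pays at most $3m|B|$. The recursion ends because no window fits in a cell shorter than $C_{\min}$.

**The daily rule.** Each day, we first make the purchases of the middle cells. On a driving day $t$ we then apply the first case that fits.

- **(A)** If the home of $t$ has rank less than $h$, use the home rule.
- **(B)** If $W(t)$ contains a middle cell, do nothing.
- **(C)** If $W(t)$ is not contained in a leaf, assign $t$ to the leftmost leaf $B$ that $W(t)$ meets. On the first day assigned to $B$, buy with budget $4|B|$.
- **(D)** Otherwise $W(t)$ lies in a leaf $B$. Pass $t$ to $\mathrm{Serve}(B)$, unless a permit of a middle cell covers it.

**Lemma 4.1.** *The algorithm covers every driving day. Cases (A) and (C) together cost at most $(h+10)\,OPT$. A leaf contained in a shadow receives no days in case (D).*

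*Proof.* We first claim that if $W(t)$ meets the shadow of a buying cell $J$, and $|W(t)|\le4|J|$, then the permits of $J$ cover $t$. Let $s$ be a common point. Since $D_{k(t)}\le D_J$, (1) gives

$$d(s_J)\le d(s)\le t<d(s)+D_J<t_J+2D_J\le d(s_J)+2D_J.$$

This proves the claim, and with it the last assertion of the lemma.

Outside case (A), the window lies in a cell of rank $h$. We will also use that a window of length at least $2\ell$ contains a cell of length $\ell$, whenever $\ell$ is a power of two.

In case (B), let $I=(a,a+\ell]$ be a largest cell inside $W(t)$. It is a middle cell and $|W(t)|<4\ell$, so $D_I\ge D_{k(t)}$. From $a\ge Y(t-D_{k(t)})$ we get $t_I>t-D_{k(t)}$. Hence $t_I+D_I-1\ge t$ and $b_I=a+\ell$. So either $I$ buys, or $I$ meets the shadow of a larger buying cell. In both cases the claim shows that $t$ is covered.

In case (C), the window contains the right endpoint of $B$. It contains no middle cell, so it is shorter than $4|B|$, and Lemma 2.3(a) applies. The leaves used here lie in $(0,OPT]$, so the cost is at most $4\,OPT$.

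Cases (A) and (D) cover their days by construction. Homes of rank $-1$ have distinct lengths, each at most $2\,OPT$, so they cost at most $4\,OPT$. By (3), homes of ranks $0,\dots,h-1$ cost at most $(h+2)\,OPT$. □

We now credit each middle cell for the leaves that it relieves. For a middle cell $I$ with a threshold, let $b_I'$ be the minimum of $b_I$ and the infimum of the points of $I$ lying in shadows of larger cells, where $\inf\emptyset=\infty$. This number depends only on the schedule and the thresholds of smaller rank. With probability one, $I$ buys exactly when $s_I<b_I'$. The intervals $[s_I,b_I')$ of buying cells are pairwise disjoint, and each lies in a shadow.

If $I$ has rank $r$, put $\eta_r=2^{r-H+1}$. The leaves in $I$ have length $\eta_r|I|/2$. So if $I$ buys, the leaves contained in $[s_I,b_I')$ have total length at least

$$G_I=(b_I'-s_I-\eta_r|I|)^+.$$

Define the *net cost* $Z_I=8|I|-\rho\,G_I$ if $I$ buys, and $Z_I=0$ otherwise.

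**Lemma 4.2.** *Let $I$ be a middle cell of rank $r$, let $\theta\ge1/8$, and let $0<\lambda|I|\le\theta$. Conditioned on all thresholds of smaller rank,*

$$\ln E[e^{\lambda Z_I}]\le\lambda|I|\Big(16\,\eta_r\,e^{8\theta}+\frac{512\,e^{16\theta}}{m}\Big).$$

*Proof.* We may assume that $I=(a,a+\ell]$ has a threshold. Put $\beta=(b_I'-a)/\ell$ and $\gamma=(\beta-\eta_r)^+$. Then

$$E[e^{\theta Z_I/\ell}]-1=\int_0^\beta2\sigma\Big(e^{8\theta-\theta\rho(\gamma-\sigma)^+}-1\Big)\,d\sigma.$$

The range $[\gamma,\beta]$ contributes at most $2\eta_re^{8\theta}$. The range $[0,\gamma]$ contributes at most

$$\frac{2\gamma\,e^{8\theta}}{\theta\rho}-\gamma^2\le\frac{e^{16\theta}}{\theta^2m}.$$

By Jensen's inequality, $\ln E[e^{\lambda Z_I}]\le(\lambda\ell/\theta)\ln E[e^{\theta Z_I/\ell}]$. The lemma follows from $\ln(1+z)\le z$ and $1/\theta\le8$. □

**Lemma 4.3.** *Fix the days given to $\mathrm{Serve}(B)$, and let $X_B$ be its cost, including recursive calls. If $0<\lambda|B|\le1/(16m^2)$, then*

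$$E[e^{\lambda X_B}]\le e^{\lambda(\rho+4)|B|}.$$

*Proof.* We use induction on the length of $B$. If $|B|<C_{\min}$, then $X_B=0$.

By Lemma 2.3(b), any subset of the received days has optimum at most $|B|$. So each copy of $\mathcal A$, conditioned on the earlier stages, has expected cost at most $\rho|B|$. By Markov's inequality it is abandoned with probability at most $\rho/m=1/\rho$. The first two stages therefore cost at most $(\rho+1)|B|$ in expectation, and $B$ splits with probability at most $1/m$.

Let $V$ be the cost apart from recursive calls, plus $(\rho+4)|B|$ if $B$ splits. Since $\rho+4\le m$, we have

$$0\le V\le4m|B|,\qquad E[V]\le(\rho+3)|B|.$$

Given the first two stages, the recursive calls have fixed inputs and are independent. By induction, $E[e^{\lambda X_B}]\le E[e^{\lambda V}]$. Finally, $e^z\le1+z+z^2$ on $[0,1]$, so

$$E[e^{\lambda V}]\le1+\lambda(\rho+3)|B|+16m^2\lambda^2|B|^2\le1+\lambda(\rho+4)|B|.\qquad\square$$

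**Theorem 4.4.** *There is an absolute constant $\kappa$ with the following property. Suppose a price list has an algorithm that is $\rho$-competitive in expectation, where $\rho\ge2$. Then for every integer $h\ge0$ it has an online algorithm such that, for every schedule and every integer $u\ge0$,*

$$\Pr\big[ALG>(\rho+h+\kappa(u+1))\,OPT\big]\le\rho^{-2^{h+u}}.$$

*Proof.* Replacing $\rho$ by $\max(8,\lceil\rho\rceil)$ affects only $\kappa$, so we can use the algorithm above. Fix a nonempty schedule, and put

$$\Lambda=\frac{\ln\rho}{16}>\frac18,\qquad\lambda=\frac{\Lambda\,2^{h+u}}{OPT}.$$

Then $e^{-16\lambda\,OPT}=\rho^{-2^{h+u}}$. Since $m=\rho^2\ge64$, we also have

$$\Lambda\,2^{-m/2}\le\frac1{16m^2},\qquad(\rho+4)(1+2^{-m})\le\rho+5.\tag{4}$$

*Case 1: $u\le m/2$.* Let $\mathcal L$ be the set of leaves not contained in a shadow. By (3) and the disjointness of the intervals $[s_I,b_I')$,

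$$\sum_{B\in\mathcal L}|B|\le(1+2^{-m})\,OPT-\sum_{I\text{ buys}}G_I.$$

A buying cell pays at most $8|I|$. Lemma 4.1 and (4) therefore give

$$ALG\le(\rho+h+15)\,OPT+\sum_IZ_I+\sum_{B\in\mathcal L}\big(X_B-(\rho+4)|B|\big).$$

By (3), each rank contributes at most $16\,OPT$ to $\sum_IZ_I$. Using this for ranks $h,\dots,h+u-1$, we get $ALG\le(\rho+h+15+16u)\,OPT+Q$, where

$$Q=\sum_{\operatorname{rank}(I)\ge h+u}Z_I+\sum_{B\in\mathcal L}\big(X_B-(\rho+4)|B|\big).$$

Condition first on all thresholds. The leaves then have fixed inputs and independent costs, and each satisfies $\lambda|B|\le\Lambda2^{-m/2}$. By (4) and Lemma 4.3, they contribute a factor of at most $1$ to $E[e^{\lambda Q}]$.

Next integrate over the thresholds, from rank $H-1$ down to rank $h+u$. Given the smaller ranks, the net costs within one rank are independent. For rank $r=h+u+j$, (3) lets us apply Lemma 4.2 with $\theta_r=\max(1/8,\Lambda2^{-j})$. Hence

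$$\ln E[e^{\lambda Q}]\le2\lambda\,OPT\sum_{r=h+u}^{H-1}\Big(16\,\eta_r\,e^{8\theta_r}+\frac{512\,e^{16\theta_r}}m\Big).$$

The sum is bounded by an absolute constant:

- The ranks with $\theta_r=1/8$ contribute at most $32e+512e^2$, because there are at most $m$ of them and $\sum_r\eta_r\le2$.
- Every other rank has $2^{j+1}<\ln\rho$. There are at most $\rho$ such ranks, and each has $\eta_r\le\rho\,2^{-m/2}$ and $e^{16\theta_r}\le\rho$. They contribute at most $16\rho^{5/2}2^{-m/2}+512\le513$.

So $E[e^{\lambda Q}]\le e^{\kappa_0\lambda\,OPT}$ for an absolute constant $\kappa_0$. By Markov's inequality, $Q$ exceeds $(\kappa_0+16)\,OPT$ with probability at most $\rho^{-2^{h+u}}$.

*Case 2: $u>m/2$.* The middle cells always cost at most $16m\,OPT\le32u\,OPT$. Let $p=\lceil u/m\rceil$, so that $u\le pm<3u$. Apart from their recursive calls, the calls of Serve at ranks $H,H+m,\dots,H+(p-1)m$ always cost at most $6pm\,OPT\le18u\,OPT$.

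Condition on the thresholds and on the copies of $\mathcal A$ at these ranks. The calls at rank $H+pm$ then have fixed inputs and are independent. Their cells satisfy $\lambda|B|\le\Lambda2^{-m}$ and have total length at most $(1+2^{-m})\,OPT$. By Lemma 4.3, (4) and Markov's inequality, they cost more than $(\rho+21)\,OPT$ with probability at most $\rho^{-2^{h+u}}$. Otherwise $ALG\le(\rho+h+31+50u)\,OPT$. □

### 4.2 High-Probability Lower Bound

We return to the adversary of Section 3.2. We need bursts that are hard for randomized algorithms, and we must remove the adversary's ability to watch the algorithm.

**Lemma 4.5.** *Let $\rho\ge1$ and $\gamma>0$, and suppose a price list has no algorithm that is $\rho$-competitive in expectation. After multiplying all costs by a common factor, there is a random burst of fixed length with the following property. For every lazy algorithm that starts without a valid permit, with probability at least $1-\gamma$ the algorithm pays at least $1$ and the optimum is at most $1/\rho$.*

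*Proof.* A randomized lazy algorithm is described by a distribution over types for each finite history of days and purchases. These descriptions form a compact product of simplices. For each schedule, the condition $E[ALG]\le\rho\,OPT$ defines a closed subset. The subsets have empty intersection, so finitely many of them already do. Let the corresponding schedules lie in the first $T$ days.

Apply the minimax theorem to the finite game between these schedules and the deterministic lazy algorithms on $T$ days, with payoff $ALG-\rho\,OPT$. We obtain a distribution $\pi$ on schedules and an $\varepsilon>0$ such that every deterministic lazy algorithm has

$$E_\pi[ALG]\ge\rho\nu+\varepsilon,\qquad\text{where }\nu=E_\pi[OPT].$$

A burst consists of $n$ independent samples from $\pi$, each followed by as many idle days as the longest duration. The algorithm's cost on one sample lies in $[0,TC_{\max}]$. Conditioned on its random choices and the earlier samples, this cost has mean at least $\rho\nu+\varepsilon$.

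Put $\mu=n(\rho\nu+\varepsilon/2)$. By the Azuma–Hoeffding inequality, with probability tending to one as $n\to\infty$, the algorithm pays at least $\mu$ and the optima of the samples sum to at most $\mu/\rho$. The convergence is uniform over algorithms. Take $n$ large, and divide all costs by $\mu$. □

**Theorem 4.6.** *Let $\rho\ge1$, and suppose a price list has no algorithm that is $\rho$-competitive in expectation. For all integers $h,q\ge1$, we can add at most $hq$ types so that every online algorithm has a schedule with*

$$\Pr\big[ALG>(\rho+(1-1/q)h-7)\,OPT\big]>(8\rho)^{-2^{h+1}}.$$

*Proof.* Scaling costs changes no ratio. Take $N$ as in Section 3.2 and apply Lemma 4.5 with $\gamma=1/(2N)$. This fixes the burst length $T_0$, and with it the new types. Draw $N$ independent bursts, and let the adversary of Section 3.2 use them in order against the algorithm, which we may assume is lazy.

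Within one burst, consider the algorithm that imitates ours until it first asks for a new type, and uses a fixed old type from then on. Lemma 4.5 applies to this imitation. So, conditioned on the past, each burst is good with probability at least $1-\gamma$. By Lemma 3.2, the adaptive adversary achieves the stated ratio with probability at least $1/2$.

Given the bursts, the schedule is determined by the *transcript*

$$(g_1,c_1),\dots,(g_{n-1},c_{n-1}),\ g_n.$$

Let $M$ be the number of possible transcripts. Guess one uniformly and independently, and present the schedule that it defines. With probability at least $1/(2M)$, the adaptive adversary would have succeeded and the guess equals its transcript. In that event the two runs coincide. The guessed schedule is independent of the algorithm's random choices, so by averaging, some fixed schedule succeeds with probability at least $1/(2M)$.

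It remains to bound $M$. Put $z=8\rho$. New costs are integers that are at least $4$, and $2v+1$ integers $c$ have $\lfloor\sqrt c\rfloor=v$. Hence

$$\sum_{g\ge1}\sum_{c\ge4}z^{-w(g,c)}\le(4\rho+2)\sum_{v\ge2}(2v+1)z^{-v}\le\frac{6\rho\cdot7}{z^2}<\frac23.$$

The sum of $z^{-(\text{total weight})}$ over all finite sequences of completed rounds is therefore at most $3$. The first $n-1$ rounds have total weight below $2^h$, so there are at most $3z^{2^h}$ possibilities for them. There are at most $4\rho+2^h+1$ possibilities for $g_n$. Since $2^h\ge2$,

$$2M\le6\,(4\rho+2^h+1)\,z^{2^h}<z^{2^{h+1}}.\qquad\square$$

## 5 Results Depending upon the Number of Permits

We now combine Section 4 with Theorem 2.1. The first consequence needs no knowledge of the desired failure probability.

**Theorem 5.1.** *There is an absolute constant $\kappa'$ such that, for $K\ge16$, every price list with at most $K$ types has one online algorithm satisfying*

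$$\Pr\big[ALG>(\ln K+\ln\ln K+\kappa'(u+1))\,OPT\big]\le(\ln K)^{-2^u}$$

*for every schedule and every integer $u\ge0$. This algorithm is $(\ln K+\ln\ln K+O(1))$-competitive in expectation.*

*Proof.* Apply Theorem 4.4 with $h=0$ and the ratio $\rho=\ln K+\ln\ln K+O(1)$ of Theorem 2.1, which we may take to be at least $\ln K$. Summing the tail bound over $u$ gives the expectation. □

When $\delta$ is given, the choice of $h$ yields our main result.

**Theorem 5.2.** *Let $K\ge16$, $0<\delta\le1/2$, and $\tau=\log\big(1+\ln(1/\delta)/\ln\ln K\big)$. Then*

$$\ln K+\ln\ln K+\tau-O(1+\tau^2/K)\ \le\ R(K,\delta)\ \le\ \ln K+\ln\ln K+\tau+O(1).$$

*In particular, $R(K,\delta)=\ln K+\ln\ln K+\tau\pm O(1)$ whenever $\delta\ge\exp(-2^{\sqrt K})$. For all $K\ge16$ and $0<\delta\le1/2$,*

$$R(K,\delta)=\Theta\big(\min\{K,\ \log K+\log\log(1/\delta)\}\big).$$

*Proof.* For the upper bound, apply Theorem 4.4 with the same $\rho\ge\ln K$ as above, $h=\lceil\tau\rceil$ and $u=0$. The failure probability is at most $(\ln K)^{-2^\tau}\le\delta$.

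For the lower bound, put $\rho=S_{\lfloor K/2\rfloor}-1/2$. Then

$$\rho\ge1,\qquad\rho=\ln K+\ln\ln K\pm O(1),\qquad\ln(8\rho)=\Theta(\ln\ln K).$$

Theorem 2.1 gives a price list with $\lfloor K/2\rfloor$ types and no algorithm that is $\rho$-competitive in expectation. A single burst from Lemma 4.5, with $\gamma=1/4$, defeats every ratio below $\rho$ with probability at least $3/4$. By averaging, so does some fixed schedule. Hence

$$R(K,\delta)\ge\rho.\tag{5}$$

Let $h^*$ be the largest integer with $(8\rho)^{-2^{h^*+1}}\ge\delta$. Then $\max(h^*,0)=\tau\pm O(1)$. If $h^*\le0$, (5) is the required bound. If $1\le h^*\le K/2$, apply Theorem 4.6 with $h=h^*$ and $q=\lfloor K/(2h^*)\rfloor\ge K/(4h^*)$. The resulting list has at most $K$ types, so

$$R(K,\delta)\ge\rho+h^*-4(h^*)^2/K-7.$$

If $h^*>K/2$, this inequality follows from (5). This proves the two-sided bound. When $\delta\ge\exp(-2^{\sqrt K})$ we have $\tau\le\sqrt K+1$, so the error is $O(1)$.

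For the last statement, note that $\log K+\tau=\Theta(\log K+\log\log(1/\delta))$. The upper bound then follows from the one above and from $R(K,\delta)\le K$, which is part of Theorem 2.1. For the lower bound, if $h^*\ge1$, apply Theorem 4.6 with $q=2$ and $h=\min(h^*,\lfloor K/4\rfloor)$ to get $R(K,\delta)\ge\rho+h/2-7$. Together with (5), this gives $R(K,\delta)=\Omega(\log K+\min(\tau,K))$ in every case. □
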